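# Rectifiability and Convergence in Area of Relative Pareto Efficient Sets for Almost Every Orientation of a Cone of Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\subset\mathbb R^d$, $d\ge3$, be compact, and let $C$ be a closed convex cone which is not a subspace and may have empty interior. We prove that if $\dim C\ge3$, then for almost every orientation of $C$ the relative Pareto efficient set of $A$ lies, up to $(d-1)$-dimensional measure zero, in one rectifiable set. Its mean area is at most a constant times the mean area of the projections of $A$. Under linear perturbations of $A$ and perturbations of $C$ which preserve its dimension, the mean area of the symmetric difference of the efficient sets tends to zero. The number three is optimal: rectifiability, finiteness of area and convergence can all fail when $\dim C\le2$. For $\dim C=2$ they hold if the boundary of $A$ has $\sigma$-finite area.

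*Mathematics Subject Classification.* 90C29, 90C31, 28A75, 28A78.

*Key words and phrases.* Relative Pareto efficiency, stability, rectifiability, visible part, Besicovitch set.

## 1. Introduction

When the ordering cone of a vector optimization problem in $\mathbb R^d$ has interior points, the weakly efficient set lies on a Lipschitz hypersurface. For a bounded feasible set it therefore has finite area; see Engel, Mitsis, Pelekis and Reiher [3] for the case of the orthant. Its convergence under perturbations was studied by Luc, Lucchetti and Malivert [8]. For cones with empty interior, weak efficiency is replaced by *relative Pareto efficiency* (see [1]), whose stability was investigated by Tuyen [15]. He observed that the relative Pareto efficient set need not be closed [15, Remark 4.6], and that an arbitrarily small tilt of the feasible set can make every point efficient [15, Example 2.7]. His upper convergence theorem [15, Theorem 2.6] excludes this behaviour by a hypothesis which forces the perturbed cones to have interior points. This leaves a natural question. If the cone has empty interior but is in general position, is the relative Pareto efficient set a surface of finite area, and is that surface stable?

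When the cone is a ray, the relative Pareto efficient set is the *visible part* studied in geometric measure theory. After work of Orponen [11] and Dąbrowski [2], it is now known that almost every visible part of a compact set has Hausdorff dimension at most $d-\frac12$. This is due to Orponen and Rutar [13] in the plane and to He, Jian and Liang [5] in general, and it is sharp by a construction of Orponen [12]. The bound passes to larger cones, and we know of no better one in the literature for cones with empty interior. There are finer results for one fixed measure, such as those of Järvenpää, Järvenpää and Niemelä [6] and Tasso [14]. They do not settle our question, because the efficient sets for different orientations might carry mutually singular measures.

We show that the answer is affirmative for all compact sets exactly when the cone has dimension at least three. Let $C\subset\mathbb R^d$ be a closed convex cone which is not a subspace, with $\dim C\ge3$, and let $A$ be compact. Theorem 3.4 gives a single rectifiable set which contains $\operatorname{ReMin}(A\mid gC)$ up to area zero for almost every $g\in O(d)$, together with the estimate
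$$\int_{O(d)}\mathcal H^{d-1}\big(\operatorname{ReMin}(A\mid gC)\big)\,dg\le c(d,C)\operatorname{Fav}(A).$$
Here $\operatorname{Fav}(A)$ is the mean area of the projections of $A$ onto hyperplanes. Theorem 4.3 shows that these sets converge in mean area under linear perturbations of $A$ and perturbations of $C$ of the same dimension. For two-dimensional cones the same statements hold when $\operatorname{bd}A$ has $\sigma$-finite area, but they fail for a compact set which we build from a Besicovitch set.

Section 2 contains the notation and the area estimate on rectifiable sets. Section 3 proves rectifiability, and Section 4 proves convergence. Section 5 gives the counterexamples.

## 2. Mean area of the rectifiable part of relative Pareto efficient sets

Throughout, $d\ge3$, the set $A\subset\mathbb R^d$ is nonempty and compact, and $C\subset\mathbb R^d$ is a closed convex cone which is not a subspace. Equivalently, $0$ is not in the relative interior $\operatorname{ri}C$. We put $\dim C=\dim\operatorname{span}C$.

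Let $G=O(d)$, with Haar probability measure $\gamma$, written $dg$ in integrals. Let $\sigma$ be the uniform probability measure on $S^{d-1}$, and $\sigma_L$ that on the unit sphere $S_L$ of a subspace $L$. Balls $B(x,t)$ are open. Dyadic cubes are half-open unless stated otherwise. We write $a\lesssim b$ for $a\le cb$ with a constant $c$.

**Definition 2.1.** The *relative Pareto efficient set* and the *Pareto efficient set* of $A$ are
$$\operatorname{ReMin}(A\mid C)=\{x\in A: A\cap(x-\operatorname{ri}C)=\emptyset\},$$
$$\operatorname{Min}(A\mid C)=\{x\in A: A\cap(x-C)=\{x\}\}.$$

We abbreviate $E_g=\operatorname{ReMin}(A\mid gC)$. For $x\in A$ put
$$\Omega_x=\{e\in S^{d-1}: x-te\notin A\text{ for all }t>0\}.$$
Then $x\in E_g$ if and only if $g(S^{d-1}\cap\operatorname{ri}C)\subset\Omega_x$. The sets $\{(g,x):x\in E_g\}$ and $\{(e,x):e\in\Omega_x\}$ are Borel, since their complements in $G\times A$ and $S^{d-1}\times A$ are $\sigma$-compact.

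We call $\mathcal H=\mathcal H^{d-1}$ the *area*. For a compact set $K$ let
$$\operatorname{Fav}(K)=\int\mathcal H(\pi_eK)\,d\sigma(e),$$
where $\pi_e$ is the orthogonal projection onto $e^\perp$. A Borel set is *rectifiable* if it is covered, up to area zero, by countably many Lipschitz images of $\mathbb R^{d-1}$. It is *purely unrectifiable* if it meets every rectifiable set in area zero.

**Definition 2.2.** A compactly supported Borel measure $\mu$ is a *Frostman measure* if $\mu(B(x,t))\le t^{d-1}$ for all $x$ and $t$. It is *diffuse* if $\sup_x\mu(B(x,t))=o(t^{d-1})$ as $t\to0$.

Frostman measures vanish on sets of area zero. Diffuse measures vanish on sets of $\sigma$-finite area. We use the following classical facts.

- **(F1)** A Borel set has positive $\mathcal H^\tau$ measure if and only if it carries a nonzero compactly supported measure with $\mu(B(x,t))\le t^\tau$ for all $x,t$ [9, Theorem 8.8].
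- **(F2)** For a finite measure $\nu$, the set where $\limsup_{t\to0}t^{1-d}\nu(B(x,t))>0$ has $\sigma$-finite area. A Borel set of $\sigma$-finite area is, up to area zero, a countable union of Borel sets $F$ such that a positive multiple of $\mathcal H|_F$ is a Frostman measure. These follow from the density theorems [9, Theorems 6.9 and 6.2].
- **(F3)** A Borel set of $\sigma$-finite area is the union of a rectifiable and a purely unrectifiable set. A compact purely unrectifiable set $K$ of finite area has $\operatorname{Fav}(K)=0$, by the Besicovitch–Federer theorem [9, Theorems 15.6 and 18.1].
- **(F4)** If $R$ is rectifiable with approximate unit normal $\mathbf n$, and $\pi_e$ is injective on a Borel set $F\subset R$, then $\int_F|\langle\mathbf n,e\rangle|\,d\mathcal H=\mathcal H(\pi_eF)$. This is the area formula [4, Section 3.2].
- **(F5)** The projection of a Borel subset of a product of two Polish spaces is analytic, hence universally measurable, and there is a universally measurable selection over it [7, Theorems 18.1 and 21.10].

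The first lemma is an estimate of Blaschke–Petkantschin type. It says that two rays of a randomly oriented cone behave like independent directions.

**Lemma 2.3.** *Let $L$ be a subspace of dimension $k\ge2$. Let $\Sigma_1,\Sigma_2\subset S_L$ be compact sets of positive $\sigma_L$ measure with $\Sigma_1\cap(\pm\Sigma_2)=\emptyset$. Then, for all Borel sets $\Omega\subset S^{d-1}$,*
$$\int_G\sigma_L(\Sigma_1\cap g^{-1}\Omega)\,\sigma_L(\Sigma_2\cap g^{-1}\Omega)\,dg\lesssim\sigma(\Omega)^2,$$
*with a constant independent of $\Omega$.*

*Proof.* For unit vectors $e_1,e_2$, the number $\gamma\{g:ge_1,ge_2\in\Omega\}$ depends only on $t=\langle e_1,e_2\rangle$. Call it $F(t)$. The inner product of two independent uniform points of $S^{m-1}$ has density $c_m(1-t^2)^{(m-3)/2}$. On $\Sigma_1\times\Sigma_2$ we have $|t|\le t_0<1$. Hence the left side is at most
$$c_k\int_{-t_0}^{t_0}F(t)(1-t^2)^{(k-3)/2}dt\lesssim c_d\int_{-1}^1F(t)(1-t^2)^{(d-3)/2}dt=\sigma(\Omega)^2.\qquad\square$$

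**Proposition 2.4.** *If $\dim C\ge2$, then every rectifiable set $R\subset A$ satisfies*
$$\int_G\mathcal H(E_g\cap R)\,dg\le c(d,C)\operatorname{Fav}(A).$$

*Proof.* Apply Lemma 2.3 with $L=\operatorname{span}C$ and $\Sigma_1,\Sigma_2\subset\operatorname{ri}C$. It gives $\gamma\{g:x\in E_g\}\lesssim\sigma(\Omega_x)^2$.

For a unit vector $\mathbf n$ we have $\sigma\{e:|\langle\mathbf n,e\rangle|\le t\}\le ct$. Taking $t=\sigma(\Omega_x)/(2c)$, we obtain
$$\sigma(\Omega_x)^2\le4c\int_{\Omega_x}|\langle\mathbf n,e\rangle|\,d\sigma(e).$$
Finally, $\pi_e$ is injective on $V_e=\{x\in A:e\in\Omega_x\}$. By Tonelli's theorem and (F4),
$$\int_G\mathcal H(E_g\cap R)\,dg\lesssim\int\int_{R\cap V_e}|\langle\mathbf n(x),e\rangle|\,d\mathcal H(x)\,d\sigma(e)\le\operatorname{Fav}(A).\qquad\square$$

## 3. Rectifiability of relative Pareto efficient sets

We first find scales below which the density of a measure grows slowly. Let $Q_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x$.

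**Lemma 3.1.** *Let $\nu\ne0$ be a Frostman measure. Put $\theta_j(x)=2^{j(d-1)}\nu(Q_j(x))$ and*
$$\Gamma_j=\{x:\theta_i(x)\le2^{(i-j)/2}\theta_j(x)\text{ for all }i\ge j\}.$$
*Then $\limsup_{j\to\infty}\nu(\Gamma_j)>0$.*

*Proof.* At $\nu$-almost every $x$ we have $0<\theta_j\le c$ for all $j$. Put
$$a_j=2^{-j/2}\theta_j,\qquad b_j=\max_{i\ge j}a_i,\qquad I_j=\log\frac{\nu(Q_j(x))}{\nu(Q_{j+1}(x))}.$$
Outside $\Gamma_j$ we have $b_j=b_{j+1}$. On $\Gamma_j$ we have $b_j/b_{j+1}\le a_j/a_{j+1}\le\exp I_j$. Consequently,
$$\sum_{j=0}^{J-1}\mathbf 1_{\Gamma_j}I_j\ge\log\frac{b_0}{b_J}\ge\frac J2\log2+\log\frac{\theta_0}{c}.\tag{3.1}$$
The last term is $\nu$-integrable, because $\theta_0$ takes finitely many values.

Since $p\log^2p\le1$ on $(0,1]$, we have $\int I_j^2\,d\nu\le2^d\nu(\mathbb R^d)$. Hence $\int_{\Gamma_j}I_j\,d\nu\lesssim\nu(\Gamma_j)^{1/2}$. If $\nu(\Gamma_j)\to0$, the left side of (3.1) has integral $o(J)$, which is impossible. $\square$

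The next proposition is the main step. The idea of comparing an empty slice with a thickened slice through the high frequencies of a measure comes from Orponen [11]; see also [2]. We combine it with Lemma 2.3 and with a weight given by the square root of the density, so that no power of the scale is lost.

**Proposition 3.2.** *Let $(\mu_g)_{g\in G}$ be a measurable family of Frostman measures such that $\mu_g$ is carried by $E_g$. Suppose that one of the following holds:*

(a) $\dim C\ge3$;

(b) *$\dim C=2$, and $\mu_g\le\mu$ for all $g$, where $\mu$ is a fixed Frostman measure.*

*Then $\nu=\int_G\mu_g\,dg$ is carried by a rectifiable set.*

*Proof.* Suppose that it is not. Note that $\nu$ is a Frostman measure.

*Step 1. Reduction.* There is a compact set $K\subset A$ with $\nu(K)>0$ such that
$$\nu|_K\text{ is diffuse}\qquad\text{or}\qquad\operatorname{Fav}(K)=0.\tag{3.2}$$
Indeed, if $t^{1-d}\nu(B(x,t))\to0$ on a set of positive $\nu$ measure, Egorov's theorem gives the first alternative. Otherwise $\nu$ is carried by a set of $\sigma$-finite area, by (F2). It must charge the purely unrectifiable part of that set, and (F3) gives the second alternative.

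Replace each $\mu_g$ by $\mu_g|_K$, and $\nu$ by $\nu|_K$. By Lemma 3.1 there is $\delta>0$ such that $\nu(\Gamma_j)\ge2\delta\nu(K)$ for infinitely many $j$. Fix such a $j$ and put $r=2^{-j}$. Implicit constants below may depend on $A,C,\nu,\mu,\delta$, but not on $j$ or on the parameters $s,\rho,\lambda$.

*Step 2. A test measure.* Let $\mathcal Q$ consist of the dyadic cubes $Q$ of side $r$ with $\nu(Q\cap\Gamma_j)\ge\delta\nu(Q)>0$. Then
$$\sum_{Q\in\mathcal Q}\nu(Q)\ge\delta\nu(K).\tag{3.3}$$
Define
$$w_Q=\big(r^{1-d}\nu(Q)\big)^{1/2},\qquad w=\max_{Q\in\mathcal Q}w_Q\lesssim1,\qquad\omega=\sum_{Q\in\mathcal Q}w_Q^{-1}\,\nu|_{Q\cap\Gamma_j}.$$
The measure $\omega$ is supported in $A$, and
$$\delta w_Qr^{d-1}\le\omega(Q)\le w_Qr^{d-1}\qquad(Q\in\mathcal Q).\tag{3.4}$$
Let $\mathcal D_\rho$ be the family of dyadic cubes of side $\rho$. For $\rho=2^{-i}\le r$, the definition of $\Gamma_j$ gives
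$$\sum_{P\in\mathcal D_\rho}\omega(P)^2\le\rho^{d-1}\int_{\Gamma_j}\frac{\theta_i}{\theta_j}\,d\nu\lesssim\rho^{d-1}(r/\rho)^{1/2}.\tag{3.5}$$

Let $k=3$ in case (a) and $k=2$ in case (b). Fix a $k$-dimensional subspace $L\subset\operatorname{span}C$ which meets $\operatorname{ri}C$. Then $U=L\cap\operatorname{ri}C$ is an open convex cone in $L$. Fix $\Sigma_1,\Sigma_2\subset U$ as in Lemma 2.3, and put $\Sigma=\Sigma_1\cup\Sigma_2$.

Choose a smooth probability density $\psi$ on $L$, compactly supported in $U$ and positive on $[\frac12,1]\Sigma$. Then $\psi*\psi$ is compactly supported in $U$ and positive on $[1,2]\Sigma$. Let $m_{g,s}$ be the image of $\psi(z)\,dz$ under $z\mapsto sgz$.

Choose also an even probability density $\chi\in C_c^\infty(\mathbb R^d)$ which is positive on $\operatorname{cl}B(0,2d)$. Put $\chi_\rho=\rho^{-d}\chi(\cdot/\rho)$ and $\omega_\rho=\omega*\chi_\rho*\chi_\rho$. For $s\in\{r,2r,4r,\dots\}$ define
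$$Y_s(x,g)=s\,(\omega_r*m_{g,s}*m_{g,s})(x)=s^{1-k}\int_L\omega_r(x-gz)\,(\psi*\psi)(z/s)\,dz,$$
and let $Y=\sum_sY_s$.

*Step 3. The function $Y$ is small at efficient points.* We prove that
$$\int_G\int Y(x,g)\,d\mu_g(x)\,dg\lesssim w^{1/3}.\tag{3.6}$$
By (3.4) we have $\omega_r\lesssim w/r$, and so
$$Y_s\lesssim ws/r.\tag{3.7}$$

For a second bound, let $x\in E_g$. The compact set $x-sg\operatorname{supp}(\psi*\psi)$ misses $A$. Therefore $(\omega_\rho*m_{g,s}*m_{g,s})(x)=0$ for all small $\rho$. With $\chi_\rho^\pm=\chi_\rho\pm\chi_{\rho/2}$ we have $\omega_\rho-\omega_{\rho/2}=\omega*\chi_\rho^-*\chi_\rho^+$. Telescoping over dyadic $\rho\le r$ and using the Cauchy–Schwarz inequality, we get
$$\int Y_s\,d\mu_g\le s\sum_{\rho\le r}\|\omega*\chi_\rho^-*m_{g,s}\|_2\,\|\mu_g*\chi_\rho^+*m_{g,s}\|_2.\tag{3.8}$$
Here we used that reflecting $m_{g,s}$ does not change the last norm, by Plancherel's theorem.

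We need two Fourier estimates. Let $P_L$ be the orthogonal projection onto $L$. Then $\widehat{m_{g,s}}(\xi)=\widehat\psi(sP_Lg^{-1}\xi)$. Since $\widehat\psi$ decays rapidly and $\sigma\{e:|P_Le|\le t\}\lesssim t^k$,
$$\int_G|\widehat{m_{g,s}}(\xi)|^2\,dg\lesssim\min\{1,(s|\xi|)^{-k}\}.\tag{3.9}$$
Also, for every finite measure $\alpha$ and every dyadic $\rho>0$,
$$\int|\widehat\alpha(\xi)|^2(1+\rho|\xi|)^{-2d}\,d\xi\lesssim\rho^{-d}\sum_{P\in\mathcal D_\rho}\alpha(P)^2.\tag{3.10}$$
To see this, bound the weight by $\prod_i(1+\rho^2\xi_i^2)^{-1}$, whose Fourier transform is $O(\rho^{-d}\exp(-|x|/\rho))$. Then use $2\alpha(P)\alpha(P')\le\alpha(P)^2+\alpha(P')^2$.

As $\chi$ is even, $\widehat\chi(\xi)-\widehat\chi(\xi/2)=O(|\xi|^2)$. Hence $|\widehat{\chi_\rho^-}(\xi)|^2\lesssim(\rho|\xi|)^k(1+\rho|\xi|)^{-2d}$. Now (3.9), (3.10) and (3.5) give
$$\int_G\|\omega*\chi_\rho^-*m_{g,s}\|_2^2\,dg\lesssim(\rho/s)^k\rho^{-1}(r/\rho)^{1/2}.\tag{3.11}$$

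For the other factor in (3.8) we claim that
$$\int_G\|\mu_g*\chi_\rho^+*m_{g,s}\|_2^2\,dg\lesssim\begin{cases}\rho^{-1}&\text{in case (a)},\\ s^{-1}&\text{in case (b)}.\end{cases}\tag{3.12}$$
In case (a), the function inside the norm has supremum $\lesssim\rho^{-1}$ and integral $\lesssim1$, because $\mu_g$ is a Frostman measure on $A$. In case (b) we may replace $\mu_g$ by $\mu$, since the kernels are nonnegative. By (3.10), $\int_{|\xi|\le1/t}|\widehat\mu|^2\lesssim1/t$ for dyadic $t>0$. Thus (3.9) bounds the integral by a constant times $\sum_{l\ge0}4^{-l}2^l/s\lesssim1/s$. This proves (3.12).

In both cases the product of the bounds (3.11) and (3.12) is $\rho s^{-3}(r/\rho)^{1/2}$. Integrating (3.8) therefore yields
$$\int_G\int Y_s\,d\mu_g\,dg\lesssim\sum_{\rho\le r}(\rho/s)^{1/2}(r/\rho)^{1/4}\lesssim(r/s)^{1/2}.$$
Together with (3.7), this bounds the left side of (3.6) by a constant times $\sum_{l\ge0}\min\{2^lw,2^{-l/2}\}\lesssim w^{1/3}$.

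*Step 4. The function $Y$ cannot often be small.* Fix $\lambda>0$. For $Q\in\mathcal Q$ put
$$X_Q(e)=\inf_{x\in Q}\int_r^\infty\omega_r(x-te)\,dt,\qquad\Omega_Q=\{e\in S^{d-1}:X_Q(e)\le\lambda\}.$$
Let $f=r^{-1}\sum_{Q\in\mathcal Q}w_Q\mathbf 1_Q$. It vanishes outside the closed $\sqrt d\,r$-neighbourhood $K_r$ of $K$.

By (3.4) and the choice of $\chi$, we have $f(v)\lesssim\omega_r(u)$ whenever $|u-v|\le(\sqrt d+1)r$. Apply this to $v=y-te$ and $u=x-(t+r)e$, where $x,y\in Q$. It follows that, for a constant $c$,
$$\int_0^\infty f(y-te)\,dt\le c\lambda\qquad(y\in Q,\ e\in\Omega_Q).$$
On each line parallel to $e$, the points $y$ satisfying this inequality contribute at most $c\lambda$ to the integral of $f$. Hence
$$\sum_{Q:\,e\in\Omega_Q}w_Qr^{d-1}\le c\lambda\,\mathcal H(\pi_eK_r).$$
Integrating in $e$, we obtain
$$\sum_{Q\in\mathcal Q}w_Qr^{d-1}\sigma(\Omega_Q)\lesssim\lambda\operatorname{Fav}(K_r).\tag{3.13}$$

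Polar coordinates in $L$ show that, for $x\in Q$,
$$Y(x,g)\gtrsim\int_\Sigma\int_r^\infty\omega_r(x-tge)\,dt\,d\sigma_L(e)\ge\int_\Sigma X_Q(ge)\,d\sigma_L(e).$$
Let $G_Q$ be the set of $g$ such that $\sigma_L(\Sigma_i\cap g^{-1}\Omega_Q)\ge\frac12\sigma_L(\Sigma_i)$ for both $i=1,2$. If $g\notin G_Q$, then $Y(\cdot,g)\gtrsim\lambda$ on $Q$. On the other hand, Lemma 2.3 gives $\gamma(G_Q)\lesssim\sigma(\Omega_Q)^2$. Since $\mu_g(Q)\lesssim r^{d-1}$ and $\int_G\mu_g(Q)\,dg=w_Q^2r^{d-1}$,
$$\int_{G_Q}\mu_g(Q)\,dg\lesssim r^{d-1}\min\{\sigma(\Omega_Q)^2,w_Q^2\}\le r^{d-1}w_Q\,\sigma(\Omega_Q).$$

Split each $\nu(Q)$ in (3.3) into the contributions of $G_Q$ and its complement. By (3.13) and (3.6),
$$1\lesssim\lambda\operatorname{Fav}(K_r)+\lambda^{-1}w^{1/3}.$$
Optimizing in $\lambda$ gives $1\lesssim\operatorname{Fav}(K_r)\,w^{1/3}$.

Now let $j\to\infty$ along the chosen indices. Both factors stay bounded. In the first alternative of (3.2), $w\to0$. In the second, $\operatorname{Fav}(K_r)\to\operatorname{Fav}(K)=0$, since $K$ is compact. This is a contradiction. $\square$

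**Definition 3.3.** The pair $(A,C)$ is *admissible* if $\dim C\ge3$, or if $\dim C=2$ and $\operatorname{bd}A$ has $\sigma$-finite area.

**Theorem 3.4.** *Let $(A,C)$ be admissible. Then there is a rectifiable set $R\subset A$ such that*
$$\mathcal H\big(\operatorname{ReMin}(A\mid gC)\setminus R\big)=0\quad\text{for almost every }g\in G.\tag{3.14}$$
*Moreover,*
$$\int_G\mathcal H\big(\operatorname{ReMin}(A\mid gC)\big)\,dg\le c(d,C)\operatorname{Fav}(A).\tag{3.15}$$

*Proof.* By Proposition 2.4, it suffices to prove (3.14).

Let $\dim C\ge3$. The quantity $J(R)=\int_G\mathcal H(E_g\cap R)\,dg$ is bounded over rectifiable sets $R\subset A$. The union of a maximizing sequence is a maximizer, which we call $R$.

The Frostman measures on $A$ form a compact metrizable space $\mathcal M$ in the weak topology. The set of pairs $(g,\mu)\in G\times\mathcal M$ such that $\mu\neq0$ and $\mu$ is carried by $E_g\setminus R$ is Borel (see [7, Theorem 17.25]). By (F1), its projection is $G'=\{g:\mathcal H(E_g\setminus R)>0\}$. Use (F5) to select $\mu_g$ for $g\in G'$, and put $\mu_g=0$ elsewhere.

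By Proposition 3.2(a), $\int\mu_g\,dg$ is carried by a rectifiable set $R'\subset A$. Hence $\mathcal H(E_g\cap R'\setminus R)>0$ for almost every $g\in G'$. Since $J(R\cup R')=J(R)<\infty$, we conclude that $\gamma(G')=0$.

Let $\dim C=2$. We have $E_g\subset\operatorname{bd}A$. Let $R$ be the rectifiable part of $\operatorname{bd}A$. By (F2) and (F3), the remainder is, up to area zero, a countable union of purely unrectifiable sets $F$ for which a positive multiple $\mu$ of $\mathcal H|_F$ is a Frostman measure. Apply Proposition 3.2(b) to $\mu_g=\mu|_{E_g}$. The resulting measure $\nu\le\mu$ is carried by a rectifiable set, so it is zero. Thus $\mathcal H(E_g\cap F)=0$ for almost every $g$. $\square$

**Corollary 3.5.** *If $\dim C\ge3$ and $A$ is purely unrectifiable, of any Hausdorff dimension, then $\operatorname{ReMin}(A\mid gC)$ has area zero for almost every $g$.*

Exceptional orientations do occur.

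**Example 3.6.** Let $C\subset\{z:z_d=0\}$, with $z_1>0$ on $\operatorname{ri}C$. Let $\varphi\colon[0,1]\to[0,1]$ be a continuous function whose graph has Hausdorff dimension greater than one. Put $A=\{x\in[0,1]^d:x_1=\varphi(x_d)\}$. Then $\operatorname{ReMin}(A\mid C)=A$, and this set has dimension greater than $d-1$.

## 4. Convergence in area of relative Pareto efficient sets

In this section $\dim C\ge2$, $L=\operatorname{span}C$ and $D=S_L\cap\operatorname{ri}C$. For $x\in A$ and $g\in G$ put
$$N_x(g)=\operatorname{cl}\{e\in S_L:ge\notin\Omega_x\}.$$
If $C'\ne L$ is a closed convex cone spanning $L$, then $\operatorname{ri}C'$ is open in $L$, and so
$$x\in\operatorname{ReMin}(A\mid gC')\iff N_x(g)\cap\operatorname{ri}C'=\emptyset.\tag{4.1}$$

**Lemma 4.1.** *For every $x\in A$, the set*
$$Z_x=\{g\in G:N_x(g)\cap D=\emptyset,\ N_x(g)\cap\operatorname{cl}D\ne\emptyset\}$$
*has measure zero.*

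*Proof.* For open $W\subset S_L$ the set $\{g:N_x(g)\cap W\ne\emptyset\}$ is $\sigma$-compact. Hence $Z_x$ is Borel. Regard $O(L)$ as a subgroup of $G$. For $h\in O(L)$ we have $N_x(gh^{-1})=hN_x(g)$. By Fubini's theorem it suffices to show that, for every compact $N\subset S_L$, the set
$$Z=\{h\in O(L):hN\cap D=\emptyset,\ hN\cap\operatorname{cl}D\ne\emptyset\}$$
is null in $O(L)$.

Fix $z\in D$ and $\varepsilon>0$ with $L\cap B(z,\varepsilon)\subset\operatorname{ri}C$. Let $h\in Z$ and $u\in hN\cap\operatorname{cl}D$. For small $t>0$ put $v=(u+tz)/|u+tz|$. Then $|v-u|\le2t$. Since $C+\operatorname{ri}C\subset\operatorname{ri}C$, we also have $S_L\cap B(v,\varepsilon t/2)\subset D$.

Choose $h_t\in O(L)$ with $h_tu=v$ and $\|h_t-I\|\le2t$. Every $h'\in O(L)$ with $\|h'-h_th\|<\varepsilon t/2$ maps the point $h^{-1}u\in N$ into $D$, so $h'\notin Z$. Thus $h$ is not a density point of $Z$. The Lebesgue density theorem shows that $Z$ is null. $\square$

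For pointed cones, [15, Proposition 4.5] shows that the Pareto efficient set is dense in the relative one under the relative containment property. The following counterpart in area needs no containment property.

**Corollary 4.2.** *If $(A,C)$ is admissible, then for almost every $g$,*
$$\mathcal H\big(\operatorname{ReMin}(A\mid gC)\setminus\operatorname{Min}(A\mid gC)\big)=0.$$

*Proof.* If $x\in E_g\setminus\operatorname{Min}(A\mid gC)$, then $g\in Z_x$. Apply Lemma 4.1 and Tonelli's theorem on $R\times G$, with $R$ from Theorem 3.4. $\square$

**Theorem 4.3.** *Let $(A,C)$ be admissible. Suppose that*

(i) *$C_n$ are closed convex cones with $\dim C_n=\dim C$ which converge to $C$ in the sense of Kuratowski–Painlevé;*

(ii) *$T_n$ are invertible linear maps of $\mathbb R^d$ with $T_n\to I$.*

*Then*
$$\lim_{n\to\infty}\int_G\mathcal H\Big(T_n^{-1}\operatorname{ReMin}(T_nA\mid gC_n)\ \triangle\ \operatorname{ReMin}(A\mid gC)\Big)\,dg=0.$$

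*Proof.* The first set in the symmetric difference is $E_{n,g}:=\operatorname{ReMin}(A\mid T_n^{-1}gC_n)$. Choose orthonormal coordinates in which $L$ is spanned by the first $\dim C$ basis vectors.

A basis of $L$ contained in $C$ can be approximated from $C_n$, so $\operatorname{span}C_n\to L$. We may therefore write $C_n=h_nC_n'$, where $h_n\to I$ in $G$, the cones $C_n'$ span $L$, and $C_n'\to C$. The Gram–Schmidt process gives
$$T_n^{-1}gh_n=\Phi_n(g)S_n(g),$$
where $\Phi_n(g)\in G$ and $S_n(g)$ is upper triangular with positive diagonal. In particular $S_n(g)L=L$.

This factorization is smooth. Hence $S_n\to I$ uniformly on $G$, and $\Phi_n$ tends to the identity in $C^1$. For large $n$, the map $\Phi_n$ is a diffeomorphism and $\gamma(\Phi_n^{-1}W)\le2\gamma(W)$ for all Borel $W\subset G$. Approximation by continuous functions then gives
$$F\circ\Phi_n\to F\text{ in }L^1(G)\quad\text{for every }F\in L^1(G).\tag{4.2}$$
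Put $C_n(g)=S_n(g)C_n'\subset L$, so that $E_{n,g}=\operatorname{ReMin}(A\mid\Phi_n(g)C_n(g))$.

For $\varepsilon>0$ let
$$D_\varepsilon^-=\{e\in S_L:\operatorname{dist}(e,S_L\setminus D)>\varepsilon\},\qquad D_\varepsilon^+=\{e\in S_L:\operatorname{dist}(e,D)<\varepsilon\}.$$
For every sequence $(g_n)$, the convex cones $C_n(g_n)$ converge to $C$ within $L$. Consequently, for large $n$ and all $g$, we have $C_n(g)\ne L$ and
$$D_\varepsilon^-\subset S_L\cap\operatorname{ri}C_n(g)\subset D_\varepsilon^+.\tag{4.3}$$

Fix $x\in A$, and put $F_x(g)=\mathbf 1_{E_g}(x)$ and $p_n(x)=\gamma\{g:x\in E_{n,g}\triangle E_g\}$. Let $Z_{x,\varepsilon}$ be the set of $g$ for which $N_x(g)$ meets $D_\varepsilon^+$ but not $D_\varepsilon^-$. If $\Phi_n(g)\notin Z_{x,\varepsilon}$, then (4.1) and (4.3) show that $x\in E_{n,g}$ exactly when $x\in E_{\Phi_n(g)}$. Thus, for large $n$,
$$p_n(x)\le2\gamma(Z_{x,\varepsilon})+\|F_x\circ\Phi_n-F_x\|_1.$$
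The sets $Z_{x,\varepsilon}$ decrease to $Z_x$ as $\varepsilon\downarrow0$. By Lemma 4.1 and (4.2), $p_n(x)\to0$.

It remains to find an integrable bound. Choose a closed convex cone $C^0$ spanning $L$ with $C^0\setminus\{0\}\subset\operatorname{ri}C$, and put $E_g^0=\operatorname{ReMin}(A\mid gC^0)$. Then $E_g\subset E_g^0$. By (4.3), also $E_{n,g}\subset E^0_{\Phi_n(g)}$ for large $n$ and all $g$.

Let $R$ be given by Theorem 3.4 for $(A,C^0)$. For large $n$ and almost every $g$, both $E_g$ and $E_{n,g}$ lie in $R$ up to area zero. The integral in the theorem therefore equals $\int_Rp_n\,d\mathcal H$. Moreover $p_n(x)\le3\gamma\{g:x\in E_g^0\}$, and this function is integrable on $R$ by (3.15). Dominated convergence finishes the proof. $\square$

The following version of [15, Example 2.7] shows that convergence can fail at an individual orientation.

**Example 4.4.** Let $C\subset\mathbb R^{d-1}\times\{0\}$ and $A=[-1,1]^{d-1}\times\{0\}$. Choose $a\in\operatorname{span}C$ with $\langle a,\cdot\rangle>0$ on $\operatorname{ri}C$, and put $T_nx=x+n^{-1}\langle a,x\rangle(0,\dots,0,1)$. Then $\operatorname{ReMin}(T_nA\mid C)=T_nA$ for all $n$. In contrast, $\operatorname{ReMin}(A\mid C)$ lies in the relative boundary of $A$ and has area zero.

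*Remark* 4.5. The sets $T_nA$ cannot be replaced by arbitrary compact sets converging to $A$. Every compact set is a limit of finite sets, whose efficient sets have area zero.

## 5. Cones of dimension at most two

The construction below starts from the known observation that Besicovitch sets yield planar sets of positive measure all of whose projections have empty interior (see [10, Chapter 11]). We remove obstructions in successive stages, as Orponen [12] does for lines in the plane with a different building block.

**Proposition 5.1.** *There is a compact set $A^*\subset\mathbb R^3$ with the following property. For every $u\in S^2$ there is a probability measure $\mu_u$ on $A^*$ such that $\sup_x\mu_u(B(x,t))=o(t^2)$ and*
$$A^*\cap(x+u^\perp)=\{x\}\quad\text{for all }x\in\operatorname{supp}\mu_u.$$

*Proof.* Let $\mathcal B\subset\mathbb R^2$ be a Borel null set containing a line in every direction [10, Theorem 11.1]. Choose a compact set $K_0\subset[\frac14,\frac34]^2\setminus(\mathcal B+\mathbb Q^2)$ of positive measure. In each direction, a dense family of lines misses $K_0$. Therefore $K=K_0\times\{\frac12\}$ has a nowhere dense image $\langle K,u\rangle\subset\mathbb R$ for every $u\in S^2$.

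Let $(B_n)_{n\ge0}$ enumerate the balls with rational centre and radius. We construct compact sets $A_n$ and probability measures $\mu_{u,n}$ on $A_n$. At each stage, $A_n$ is a finite union of closed dyadic cubes of equal size, and every $\mu_{u,n}$ has constant density on each of these cubes. Start with $A_0=[0,1]^3$ and Lebesgue measure.

Suppose that stage $n$ is given. The densities are bounded uniformly in $u$. We can therefore subdivide $A_n$ into dyadic cubes $Q$ of side $r_n\le2^{-n}$ so small that
$$\mu_{u,n}(Q)\le2^{-n}r_n^2\quad\text{for all }u\text{ and }Q,$$
and that no closed cube $Q$ meets both $B_n$ and the complement of the doubled ball $2B_n$. Call $Q$ *near* if it meets $B_n$, and *far* otherwise.

For a far cube $Q$, let $K_Q$ be the image of $K$ under the homothety taking $[0,1]^3$ to $Q$. Let $W$ be the union of these sets. Each $\langle W,u\rangle$ is compact and nowhere dense.

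For a near cube $Q$, let $\frac12Q$ be the concentric closed cube of half the side. There are points $p_{Q,u}\in\frac12Q$ such that
$$\operatorname{dist}\big(\langle p_{Q,u},u\rangle,\langle W,u\rangle\big)\ge\eta,$$
with $\eta>0$ independent of $Q$ and $u$. Indeed, if $W\ne\emptyset$, the maximum of this distance over $\frac12Q$ is a positive continuous function of $u$. Let $\Delta_{Q,u}$ be the closed disc of radius $r_n/8$, centred at $p_{Q,u}$ and orthogonal to $u$.

Redistribute the mass $\mu_{u,n}(Q)$ uniformly with respect to area, onto $K_Q$ if $Q$ is far and onto $\Delta_{Q,u}$ if $Q$ is near. Fix a dyadic $\rho<\min\{\eta,r_n\}/20$. Define $\mu_{u,n+1}$ by averaging the resulting measure over each dyadic cube of side $\rho$. Let $A_{n+1}$ be the union of the near cubes and of the closed dyadic cubes of side $\rho$ which meet $W$.

Then $A_{n+1}\subset A_n$ and $\operatorname{supp}\mu_{u,n+1}\subset A_{n+1}\cap\operatorname{supp}\mu_{u,n}$. The masses of the cubes of side $r_n$ are unchanged. Since $K_Q$ and $\Delta_{Q,u}$ are planar and have area comparable to $r_n^2$,
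$$\mu_{u,n+1}(P)\lesssim2^{-n}\ell^2\quad\text{for every dyadic cube }P\text{ of side }\ell\le r_n,\tag{5.1}$$
with a constant depending only on $K_0$.

A point $x\in B_n\cap\operatorname{supp}\mu_{u,n+1}$ lies within $\sqrt3\rho$ of one of the discs $\Delta_{Q,u}$. A point $y\in A_{n+1}\setminus2B_n$ lies within $\sqrt3\rho$ of $W$. For such points,
$$|\langle x-y,u\rangle|\ge\eta-2\sqrt3\rho>0.\tag{5.2}$$

Put $A^*=\bigcap_nA_n$, and let $\mu_u$ be a weak limit point of $(\mu_{u,n})_n$. Later stages preserve the masses of cubes of side at least $r_{n+1}$. Hence (5.1) gives $\mu_u(B(x,t))\lesssim2^{-n}t^2$ for $r_{n+1}\le t\le r_n$.

Finally, let $x\in\operatorname{supp}\mu_u$ and $y\in A^*\setminus\{x\}$. Choose $n$ with $x\in B_n$ and $y\notin2B_n$. Then (5.2) shows that $y\notin x+u^\perp$. $\square$

**Theorem 5.2.** *Let $\dim C\le2$. Then there are a compact set $A\subset\mathbb R^d$ and a sequence $h_n\to I$ in $G$ such that, for almost every $g$, none of the sets*
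$$\operatorname{ReMin}(A\mid gC)\setminus\operatorname{ReMin}(A\mid gh_nC),\qquad n\in\mathbb N,$$
*has $\sigma$-finite area.*

*Proof.* For a compact set $A$, let $\mathcal N$ be the set of pairs $(g,h)$ such that $E_g\setminus E_{gh}$ carries a nonzero diffuse Frostman measure. It is the projection of a Borel subset of $G\times G\times\mathcal M$, so it is measurable.

We shall choose $A$ so that, for almost every $g$, we have $(g,h)\in\mathcal N$ for almost every $h$. Fubini's theorem then provides $h_n\to I$ such that $(g,h_n)\in\mathcal N$ for all $n$ and almost every $g$. This suffices, because diffuse measures vanish on sets of $\sigma$-finite area.

*Let $\dim C=2$.* Take $A=A^*\times[0,1]^{d-3}$. For almost every $g$, the coordinate projection $\pi\colon\mathbb R^d\to\mathbb R^3$ is injective on $V=g\operatorname{span}C$. Fix such a $g$ and a unit vector $u\in\mathbb R^3$ orthogonal to $\pi V$.

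A suitable positive multiple $\mu$ of the product of $\mu_u$ and Lebesgue measure on $[0,1]^{d-3}$ is a diffuse Frostman measure. By Proposition 5.1 and the injectivity of $\pi|_V$, we have $A\cap(x+V)=\{x\}$ for all $x\in\operatorname{supp}\mu$. Thus $\mu$ is carried by $E_g$.

Apply Proposition 3.2(b) to the family $(\mu|_{E_{g'}})_{g'\in G}$. Its average is carried by a rectifiable set, and every such set is $\mu$-null. Hence $\mu(E_{g'})=0$ for almost every $g'$. So $(g,h)\in\mathcal N$ for almost every $h$.

*Let $\dim C=1$.* This case follows from known results on visible parts. By [12, Theorem 1.5 and Remark 1.7], there is a compact set $K\subset\mathbb R^2$ all of whose visible parts have dimension at least $\frac32$. As in [5], take $A=K\times[0,1]^{d-2}$. For almost every $g$, the set $E_g$ contains the product of a visible part of $K$ and the cube, so it has dimension at least $d-\frac12$.

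Put $\tau=d-\frac34$, and choose a compact set $F\subset E_g$ with $0<\mathcal H^\tau(F)<\infty$ [9, Theorems 8.8 and 8.13]. By [6, Theorem 1.1], almost every visible part of a compact set of finite $\mathcal H^\tau$ measure is $\mathcal H^\tau$-null when $\tau>d-1$. Hence $\mathcal H^\tau(F\setminus E_{gh})>0$ for almost every $h$. For these $h$, (F1) shows that $(g,h)\in\mathcal N$. $\square$

Theorems 3.4, 4.3 and 5.2 together answer the question of the introduction.

**Corollary 5.3.** *Let $d\ge3$, and let $C\subset\mathbb R^d$ be a closed convex cone which is not a subspace. The following are equivalent:*

(i) $\dim C\ge3$;

(ii) *for every compact $A$, the set $\operatorname{ReMin}(A\mid gC)$ is rectifiable for almost every $g$;*

(iii) *for every compact $A$, the set $\operatorname{ReMin}(A\mid gC)$ has finite area for almost every $g$;*

(iv) *for every compact $A$ and every sequence $h_n\to I$ in $G$,*
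$$\int_G\mathcal H\big(\operatorname{ReMin}(A\mid gh_nC)\,\triangle\,\operatorname{ReMin}(A\mid gC)\big)\,dg\to0.$$
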